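# Ensemble learning of linear perceptrons with extensively many students: the Lyapunov spectrum of on-line learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K=\kappa N$ linear perceptrons, $0<\kappa<1$, that start from independent Gaussian weights and learn a noiseless linear teacher from one common stream of $N$-dimensional inputs. The inputs are Gaussian, or satisfy two general regularity conditions. Their covariance is bounded, and its limiting spectrum is arbitrary except that it has no atom at zero. We determine the bulk Lyapunov spectrum $\gamma(\kappa)$ of the learning dynamics, as $N$ and the number $t$ of examples per dimension tend to infinity at any relative speed. For a constant learning rate it is given by an explicit saddle point in two scalar variables. Wherever $\gamma$ is continuous, the optimally weighted ensemble has generalization error $\exp[-(\gamma(\kappa)+o(1))t]$ in probability. For Gaussian inputs, weights fitted on $2K$ further examples attain this exponent. If the input spectrum extends to zero and the learning rate is stable, then $\gamma(\kappa)>0$ for every $\kappa>0$, whereas weights fixed by the initial overlaps give no exponential decay. For spherical inputs and unit learning rate, we obtain the mean error exactly at finite size. In that case no interacting rule does better from the same initial vectors, if it moves the students within their affine hull and along the current input.

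## I. INTRODUCTION

Ensemble learning combines the outputs of several students trained on one task. Its statistical mechanics was developed by Krogh and Sollich [1] for batch learning and by Urbanczik [2] for on-line learning. Urbanczik considered $K\ll N$ students that see the same examples and differ in their initial conditions. He showed that one student with a transformed rule reproduces a large ensemble of this kind, and he left open how an on-line learner can use a large state space effectively.

Hara and Okada [3] solved the linear case for fixed $K$, isotropic inputs and $N\to\infty$. After $m=tN$ examples the error is $\frac12(1+1/K)e^{-t}$. They also optimized the averaging weights, a method called parallel boosting. For students of unit initial length, they found that the optimal weights are constants determined by the initial overlaps. The ensemble thus improves the prefactor of the learning curve and leaves its exponent unchanged. Later theories treat averaging over time [4] and over random features [5,6].

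We show that parallel boosting changes the exponent when $K$ is proportional to $N$, and we compute the new exponent for a general input covariance. Let $\sigma(y)$, $0<y<1$, list the limiting covariance eigenvalues in increasing order. Write $\langle\cdot\rangle$ for the integral over $y$, and let $\eta$ be the learning rate. Under the assumptions of Sec. II, the optimally weighted ensemble with $K/N\to\kappa\in(0,1)$ has exponent $\gamma(\kappa)=-\Lambda'(\kappa)$ wherever this derivative exists. Here

$$
\Lambda(\kappa)=\max_{0\le p\le1,\ \langle p\rangle=\kappa}\ \log\Big[\big(1-\eta\langle\sigma p\rangle\big)^2+\eta^2\big\langle\sigma\sqrt{p(1-p)}\,\big\rangle^2\Big]. \tag{1}
$$

The stationarity conditions have the form of the BCS gap and number equations [7].

The mechanism is that differences between students evolve under the same random matrices as their errors. The differences therefore align with the slowest directions, and a weighted average can cancel the error in those directions. Such alignment is familiar from the computation of Lyapunov exponents [8] and from data assimilation [9]. Steinerberger studied a related effect for one Kaczmarz iterate [10].

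The main task is to find the Lyapunov spectrum. Paquette, Lee, Pedregosa and Paquette [11] obtained the high-dimensional convergence rate of one least-squares student for a general spectrum, which concerns only the leading exponent. Full spectra are known for products of rotation-invariant or free factors [12–14], and Newman's method [12] covers isotropic inputs. For anisotropic inputs our factors have no such invariance. The recent theories for recurrent networks [15,16] concern a different product, built from one quenched coupling matrix. To our knowledge, Eq. (1) is new for anisotropic inputs.

Our proof does not need the stationary law of the slow subspace. We measure the volume spanned by $K$ vectors in a family of metrics, and choose the metric adaptively to obtain matching upper and lower bounds on its growth. The comparison is modeled on the test functions of Hamilton–Jacobi theory [17]. The lower bound uses a regularized form of the determinant scaling problem in Ref. [18].

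## II. MODEL

### A. Network structure and ensemble output

The teacher outputs $v=B\cdot x$ and student $k$ outputs $u_k=J^k\cdot x$. The vectors $B,J^1(0),\dots,J^K(0)$ are independent standard Gaussian vectors in $\mathbb R^N$. The inputs $x(0),x(1),\dots$ are i.i.d. and independent of these vectors, with $\mathbb E\,xx^T=\Sigma/N$.

The eigenvalues of $\Sigma$ satisfy $0<\sigma_1\le\dots\le\sigma_N\le S$, with $S$ fixed. We assume that $y\mapsto\sigma_{\lceil Ny\rceil}$ converges in $L^1(0,1)$ to a nondecreasing function $\sigma(y)>0$. The case $\sigma(0+)=0$ is allowed. Put $\tau(y)=\int_0^y\sigma$. We impose two conditions on the inputs.

**(A1)** $\displaystyle\sup_{\|A\|\le1}\mathbb E\,\big|x^TAx-\operatorname{tr}(\Sigma A)/N\big|\to0$.

**(A2)** For each $c>0$, $\mathbb E(\log|Qx|^2)^2$ is bounded uniformly over large $N$ and orthogonal projections $Q$ of rank at least $cN$.

Condition (A1) is of the kind used for Marchenko–Pastur theorems [19]. Both conditions hold for $x=\Sigma^{1/2}\xi/\sqrt N$ with $\xi$ standard Gaussian. Indeed, the variance in (A1) is at most $2S^2/N$. Also $Q\Sigma Q$ has at least $cN/2$ eigenvalues above a positive constant, which gives (A2) by comparison with a chi-square variable. Dividing by $|\xi|^2/N$ gives both conditions for $x=\Sigma^{1/2}\xi/|\xi|$.

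The ensemble outputs $\sum_kC_ku_k$, where the weights are real, may have either sign, and satisfy $\sum_kC_k=1$. Its generalization error and the error of optimal parallel boosting are

$$
\epsilon(C,m)=\frac1{2N}\Big|\Sigma^{1/2}\Big(B-\sum_kC_kJ^k(m)\Big)\Big|^2,\qquad \epsilon_K(m)=\min_C\epsilon(C,m).
$$

### B. Learning algorithm

Every student follows the gradient rule

$$
J^k(m+1)=J^k(m)+\eta\,\big(v(m)-u_k(m)\big)\,x(m),\qquad \eta>0. \tag{2}
$$

Hence $B-J^k(m)=P_m(B-J^k(0))$, where

$$
P_{m+1}=\big(I-g(m)\,x(m)x(m)^T\big)P_m,\qquad P_0=I, \tag{3}
$$

and $g(m)=\eta$. Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $P_m^TP_m$. The *long-time limit* means $N\to\infty$ and $t=m/N\to\infty$, at any relative speed.

Statements about ensembles always refer to rule (2). We analyze the product (3) for more general gains.

**(A3)** The gains are real with $|g(m)|\le\Gamma$. They may depend on the current input and on the past, but each input is independent of the history before it. Divide time into blocks of $n$ steps, and let $\nu_j$ be the empirical law of the gains in block $j$. There is a law $\nu$ such that the average over blocks of $\mathbb E\,W_1(\nu_j,\nu)$ tends to zero, when we take the limit superior in the long-time limit and then let $n\to\infty$.

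Here $W_1$ is the Wasserstein distance. Constant gains and bounded i.i.d. gains satisfy (A3).

## III. THEORY

### A. Generalization error

We first reduce the ensemble error to the singular values of $P=P_m$. The mean initial error $b=B-K^{-1}\sum_kJ^k(0)$ has law $\mathcal N(0,(1+1/K)I)$. It is independent of the span $V$ of the initial differences between students. We may write $V$ as the column space of an $N\times(K-1)$ standard Gaussian matrix $Z$. Then

$$
2N\epsilon_K(m)=\min_{w\in V}|\Sigma^{1/2}P(b-w)|^2. \tag{4}
$$

**Lemma 1.** *Let $j\ge2$. If $K+2j\le N$, there is a chi-square variable $X$ with $j$ degrees of freedom such that*

$$
2N\epsilon_K(m)\ge\sigma_{j+1}\,s_{K+2j}\,X .
$$

*If $j+1<K\le N$, then*

$$
\mathbb E[\epsilon_K(m)\mid P]\le S\Big(1+\frac N{j-1}\Big)s_{K-j}.
$$

*Proof.* The minimum in (4) is $b^TTb$, where $T\ge0$ is independent of $b$ and equals $P^T\Sigma P$ minus a matrix of rank at most $K-1$. Also $P^T\Sigma P$ dominates $\sigma_{j+1}P^TP$ minus a matrix of rank at most $j$. By interlacing, the $j$th largest eigenvalue of $T$ is at least $\sigma_{j+1}s_{K+2j}$. This gives the first bound.

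For the second we use the standard sketching argument [20]. Let the columns of $U$ be the top $k=K-1-j$ eigenvectors of $P^TP$, and take $w=Z(U^TZ)^+U^Tb$. Then $b-w$ is orthogonal to these eigenvectors, so (4) is at most $Ss_{k+1}|b-w|^2$. Given $P$, the matrix $U^TZ$ is standard Gaussian of size $k\times(k+j)$. The inverse Wishart mean gives $\mathbb E\|(U^TZ)^+\|_F^2=k/(j-1)$. The components of $b$ and $Z$ orthogonal to $U$ are independent of $U^Tb$ and $U^TZ$. Therefore

$$
\mathbb E[|b-w|^2\mid P]=\Big(1+\frac1K\Big)(N-k)\Big(1+\frac k{j-1}\Big). \qquad\blacksquare
$$

### B. Dynamics of order parameters

For the rest of Sec. III let $K/N\to\kappa\in(0,1)$. Fix $L$, and divide the ordered eigenvectors of $\Sigma$ into $L$ consecutive groups of sizes $N_\alpha=N/L+O(1)$. Let $\Pi_\alpha$ project onto group $\alpha$. For $\phi\in\mathbb R^L$ and an $N\times K$ matrix $Y$ of rank $K$, set

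$$
W=\sum_\alpha e^{\phi_\alpha}\Pi_\alpha,\qquad F(Y,\phi)=\log\det(Y^TWY).
$$

Thus $F$ is the logarithm of a squared volume in the metric $W$.

Let $\Pi$ be the orthogonal projection onto the columns of $W^{1/2}Y$. Our order parameters are the occupations $p_\alpha=\operatorname{tr}(\Pi_\alpha\Pi)/N_\alpha\in[0,1]$. They satisfy

$$
\frac{\partial F}{\partial\phi_\alpha}=N_\alpha p_\alpha,\qquad \sum_\alpha N_\alpha p_\alpha=K. \tag{5}
$$

In particular $|F(Y,\phi)-F(Y,0)|\le K\|\phi\|_\infty$. Define also

$$
\theta=\frac{\operatorname{tr}(\Sigma\Pi)}N,\qquad a_+=\frac{\operatorname{tr}(\Sigma W(I-\Pi))}N,\qquad a_-=\frac{\operatorname{tr}(\Sigma W^{-1}\Pi)}N,
$$

and combine them into the complex number $\omega(Y,\phi)=\theta+i\sqrt{a_+a_-}$.

We will use the following bound, which comes from filling the smallest eigenvalues first. For fixed $c\in(0,1]$,

$$
0\le A\le I,\quad \operatorname{tr}A\ge cN\quad\Longrightarrow\quad \operatorname{tr}(\Sigma A)/N\ge\tau(c)-o(1). \tag{6}
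$$

**Lemma 2.** *Assume (A1) and (A2). Fix $L$ and $M$, restrict $\phi$ to $\|\phi\|_\infty\le M$, and put $Y'=(I-gxx^T)Y$. For large $N$, the values of $\omega$ lie in a fixed compact subset of the open upper half-plane. Almost surely $Y'$ has rank $K$, and $\omega(Y',\phi)-\omega(Y,\phi)=O(1/N)$ uniformly. Moreover,*

$$
\sup_Y\ \mathbb E\sup_{|g|\le\Gamma,\ \|\phi\|_\infty\le M}\Big|F(Y',\phi)-F(Y,\phi)-\log|1-g\,\omega(Y,\phi)|^2\Big|\longrightarrow0. \tag{7}
$$

*Proof.* The quantities $\theta,a_\pm$ are bounded above. By (6), $a_+\ge e^{-M}\tau(1-\kappa)-o(1)$ and $a_-\ge e^{-M}\tau(\kappa)-o(1)$. This proves the first assertion.

Put $x_\pm=W^{\pm1/2}x$. We claim that the ratio $\Delta=\det(Y'^TWY')/\det(Y^TWY)$ is exactly

$$
\Delta=(1-g\,x_+^T\Pi x_-)^2+g^2\,|(I-\Pi)x_+|^2\,|\Pi x_-|^2. \tag{8}
$$

Take an orthonormal basis $O$ of the range of $\Pi$, and set $z_\pm=O^Tx_\pm$ and $H=I-gz_+z_-^T$. Since $W^{1/2}Y'=(I-gx_+x_-^T)W^{1/2}Y$,

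$$
\Delta=\det\big(H^TH+g^2|(I-\Pi)x_+|^2z_-z_-^T\big).
$$

Now $\det H=1-gz_+\cdot z_-$ and $H^Tz_-=(\det H)z_-$. The matrix determinant lemma gives (8) when $H$ is invertible, and continuity gives the remaining case.

We have $1\le|1-gx_+^T\Pi x_-|+|g||\Pi x_+||\Pi x_-|$. Cauchy–Schwarz then gives $\Delta\ge|(I-\Pi)x_+|^2/|x_+|^2$. If $Q$ projects onto the orthogonal complement of the columns of $Y$, we obtain

$$
e^{-2M}\frac{|Qx|^2}{|x|^2}\le\Delta\le(1+\Gamma e^M|x|^2)^2.
$$

By (A2), $Y'$ has rank $K$ almost surely, and $\sup_{g,\phi}|\log\Delta|$ is bounded in $L^2$ uniformly in $Y$.

Equation (8) contains three quadratic forms in $x$. Because $W$ commutes with $\Sigma$, their means are $\theta$, $a_+$ and $a_-$. Their matrices are bounded and Lipschitz in $\phi$ in operator norm, uniformly in $N$ and $Y$. To see this, take $Y$ orthonormal and write $\Pi=W^{1/2}Y(Y^TWY)^{-1}Y^TW^{1/2}$.

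Apply (A1) on a finite net of values of $\phi$, and then refine the net. The three forms approach their means in $L^1$, with the supremum over $\phi$ inside the expectation and uniformly in $Y$. The function $\log|1-g\omega|^2$ is smooth for real $g$ and $\operatorname{Im}\omega>0$. Together with the $L^2$ bound, this proves (7).

Finally, the update fixes every vector orthogonal to $x$. The column spaces of $Y$ and $Y'$ therefore share a subspace of dimension $K-1$, so $\Pi$ changes by at most $2$ in trace norm. Hence $\theta$, $a_\pm$ and $\omega$ change by $O(1/N)$. ∎

### C. Long-time behavior

Let $\mathcal P_\kappa$ be the set of measurable $p:(0,1)\to[0,1]$ with $\langle p\rangle=\kappa$. Define

$$
\omega[p]=\langle\sigma p\rangle+i\big\langle\sigma\sqrt{p(1-p)}\,\big\rangle,\qquad h(\omega)=\int\log|1-g\omega|^2\,\nu(dg),
$$

$$
\Lambda(\kappa)=\max_{p\in\mathcal P_\kappa}h(\omega[p]). \tag{9}
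$$

For a constant gain this is Eq. (1).

The function $h$ is upper semicontinuous, continuous in the open upper half-plane, and nondecreasing in $\operatorname{Im}\omega\ge0$. The set $\mathcal P_\kappa$ is weakly compact in $L^2$. On it, $\operatorname{Re}\omega[p]$ is weakly continuous, and the concave functional $\operatorname{Im}\omega[p]$ is weakly upper semicontinuous. Hence

$$
\Omega_\kappa=\{\theta+ia:\ \theta=\operatorname{Re}\omega[p],\ 0\le a\le\operatorname{Im}\omega[p]\text{ for some }p\in\mathcal P_\kappa\}
$$

is compact. The maximum in (9) is attained and equals $\max_{\Omega_\kappa}h$.

**Theorem 1 (Lyapunov spectrum).** *Assume the spectral conditions of Sec. II A and (A1)–(A3). In the long-time limit with $K/N\to\kappa\in(0,1)$,*

$$
\frac1m\sum_{k=1}^K\log s_k\longrightarrow\Lambda(\kappa)\quad\text{in }L^1.
$$

*The function $\Lambda$ is concave. Wherever $\gamma(\kappa)=-\Lambda'(\kappa)$ exists, $t^{-1}\log s_K\to-\gamma(\kappa)$ in probability.*

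The growth rate $h(\omega(Y,\phi))$ depends on the unknown subspace spanned by $Y$. The next lemma shows that, for every subspace, a suitable metric brings this rate to the required side of $\Lambda$.

**Lemma 3.** *Let $\zeta>0$. There are $L$, $M$ and functions $\Psi^\pm(\phi)$, of size $O(N)$ on the box $\|\phi\|_\infty\le M$, with the following properties for all large $N$ and all $Y$ of rank $K$.*

*(i) $F(Y,\cdot)-\Psi^+$ attains its maximum in the box, at a point where $h(\omega)\le\Lambda(\kappa)+\zeta$.*

*(ii) $F(Y,\cdot)-\Psi^-$ attains its minimum in the box, at a point where $h(\omega)\ge\Lambda(\kappa)-\zeta$.*

*Proof.* Regard a vector indexed by $\alpha$ as a step function on consecutive intervals of length $N_\alpha/N$. Let $\sigma_\alpha^-$ and $\sigma_\alpha^+$ be the smallest and largest eigenvalues in group $\alpha$. Since $\sum_\alpha(\sigma^+_\alpha-\sigma^-_\alpha)\le S$, both step functions are within $S/L+o(1)$ of $\sigma$ in $L^1$. Splitting the traces over the groups gives

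$$
\begin{gathered}
|\theta-\langle\sigma p\rangle|\le S/L+o(1),\\
\langle\sigma^-e^{\phi}(1-p)\rangle\le a_+\le\langle\sigma^+e^{\phi}(1-p)\rangle,\\
\langle\sigma^-e^{-\phi}p\rangle\le a_-\le\langle\sigma^+e^{-\phi}p\rangle.
\end{gathered} \tag{10}
$$

We will choose $L$ large, then $\delta\in(0,1)$ small, and put $M=1/\delta$. Both extrema below exist on $\mathbb R^L$, because $F$ is Lipschitz in $\phi$ and $\Psi^\pm$ contain a quadratic term.

*(i)* Take

$$
\Psi^+(\phi)=\frac12\sum_\alpha N_\alpha\big[\log(1+e^{2\phi_\alpha})+\delta\phi_\alpha^2\big].
$$

Put $q_\alpha=e^{2\phi_\alpha}/(1+e^{2\phi_\alpha})$. By (5), a maximizer satisfies $p_\alpha=q_\alpha+\delta\phi_\alpha$, so it lies in the box.

Drop the index $\alpha$. If $\phi\ge0$, then $\delta\phi\le1-q\le e^{-2\phi}$, and so $(\delta\phi)^2\le\delta\phi e^{-2\phi}\le\delta$. The case $\phi\le0$ is symmetric. Thus $|p-q|\le\sqrt\delta$. We also have

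$$
e^\phi(1-p)=\sqrt{q(1-q)}-\delta\phi e^\phi,\qquad e^{-\phi}p=\sqrt{q(1-q)}+\delta\phi e^{-\phi}.
$$

Both expressions are at most $\sqrt{q(1-q)}+\delta$, and hence at most $\sqrt{p(1-p)}+2\delta^{1/4}$. By (10),

$$
\sqrt{a_+a_-}\le\operatorname{Im}\omega[p]+S/L+2S\delta^{1/4}+o(1).
$$

Multiplying $p$ or $1-p$ by $1-o(1)$ makes the mean of $p$ exactly $\kappa$, and changes $\omega[p]$ by $o(1)$. So $\omega(Y,\phi)$ lies within $O(1/L+\delta^{1/4})+o(1)$ of $\Omega_\kappa$. The set $\{h<\Lambda+\zeta\}$ is open and contains the compact set $\Omega_\kappa$. This proves (i).

*(ii)* We may assume $\nu\ne\delta_0$, since otherwise $h\equiv0$. We first move an optimal profile $p^0$ away from $0$ and $1$. Put $p^\lambda=(1-\lambda)p^0+\lambda\kappa$ and $\omega_\lambda=\omega[p^\lambda]$.

If $\operatorname{Im}\omega_0>0$, then $h(\omega_\lambda)\to\Lambda$ as $\lambda\downarrow0$, by continuity. If $\operatorname{Im}\omega_0=0$, note that $|\operatorname{Re}\omega_\lambda-\omega_0|\le S\lambda$, while $\operatorname{Im}\omega_\lambda$ is at least a constant times $\sqrt\lambda$. Then

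$$
|1-g\omega_0|\le|1-g\operatorname{Re}\omega_\lambda|+|g|S\lambda\le\big(1+O(\sqrt\lambda)\big)|1-g\omega_\lambda|
$$

uniformly in $g$, and again $h(\omega_\lambda)\to\Lambda$. Fix $\lambda>0$ with $h(\omega_\lambda)>\Lambda-\zeta/2$.

Let $p^*_\alpha$ be the average of $p^\lambda$ over the $\alpha$th of $L$ equal intervals. Shift these values by a common $o(1)$ so that $\sum_\alpha N_\alpha p^*_\alpha=K$. They lie in $[c_0,1-c_0]$ for some $c_0>0$ independent of $L$. For large $L$ and $N$, $\omega[p^*]$ is as close to $\omega_\lambda$ as we wish. Take

$$
\Psi^-(\phi)=\sum_\alpha N_\alpha\big[p^*_\alpha\phi_\alpha-\tfrac12\delta\phi_\alpha^2\big].
$$

A minimizer satisfies $p_\alpha=p^*_\alpha-\delta\phi_\alpha$, so it lies in the box. By (5) it also satisfies $\sum_\alpha N_\alpha\phi_\alpha=0$. There are two cases.

Suppose $\|\phi\|_\infty\le\delta^{-1/2}$. Then $|p-p^*|\le\sqrt\delta$. By (10) and Cauchy–Schwarz,

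$$
\sqrt{a_+a_-}\ge\big\langle\sigma^-\sqrt{p(1-p)}\,\big\rangle\ge\operatorname{Im}\omega[p^*]-S/L-S\delta^{1/4}-o(1).
$$

Also $|\theta-\operatorname{Re}\omega[p^*]|\le S/L+S\sqrt\delta+o(1)$. Continuity of $h$ at $\omega_\lambda$ and its monotonicity give $h(\omega)\ge\Lambda-\zeta$, for large $L$ and small $\delta$.

Suppose instead that $\|\phi\|_\infty>\delta^{-1/2}$. Since $\phi$ has mean zero, there are groups with $\phi_\alpha\ge0\ge\phi_\beta$ and $\phi_\alpha-\phi_\beta>\delta^{-1/2}$. For these groups $1-p_\alpha\ge c_0$ and $p_\beta\ge c_0$. Keep only group $\alpha$ in $a_+$ and only group $\beta$ in $a_-$. Applying (6) to $\Pi_\alpha(I-\Pi)\Pi_\alpha$ and $\Pi_\beta\Pi\Pi_\beta$ gives

$$
a_+a_-\ge e^{\delta^{-1/2}}\big[\tau\big(c_0/(2L)\big)-o(1)\big]^2.
$$

For $0\le\theta\le S$ we have

$$
|1-g(\theta+ia)|^2\ge\max\Big\{g^2a^2,\ \frac{a^2}{S^2+a^2}\Big\}.
$$

Since $\nu\neq\delta_0$, it follows that $h(\theta+ia)\to\infty$ as $a\to\infty$, uniformly in $\theta$. With $L$ fixed, a small enough $\delta$ therefore gives $h(\omega)\ge\Lambda$ in this case. ∎

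*Proof of Theorem 1.* Let $Y_0$ be an $N\times K$ standard Gaussian matrix independent of the inputs and gains, and put $Y_m=P_mY_0$. Fix $\zeta$ and the objects of Lemma 3.

Consider block $j$ of $n$ steps, which starts at $Y=Y_{jn}$ and ends at $\widetilde Y=Y_{(j+1)n}$. Apply (7) conditionally at each step. Replace each intermediate $\omega$ by $\omega(\widetilde Y,\phi)$, at a cost $O(n/N)$ per step. Then replace the empirical law of the gains by $\nu$, at a cost $O(W_1(\nu_j,\nu))$ per step. This gives

$$
\sup_{\|\phi\|_\infty\le M}\big|F(\widetilde Y,\phi)-F(Y,\phi)-n\,h(\omega(\widetilde Y,\phi))\big|\le nD_j. \tag{11}
$$

By (A3), the average of $\mathbb ED_j$ over blocks vanishes when we take the long-time limit and then let $n\to\infty$.

Define the potentials

$$
U^+(Y)=\max_\phi[F(Y,\phi)-\Psi^+(\phi)],\qquad U^-(Y)=\min_\phi[F(Y,\phi)-\Psi^-(\phi)].
$$

Let $\phi^\pm$ be the extremizers for $\widetilde Y$. They depend on the examples in the block, which is harmless because (11) is uniform in $\phi$. Using them as trial points for $Y$, and applying Lemma 3, we get

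$$
\begin{aligned}
U^+(\widetilde Y)-U^+(Y)&\le F(\widetilde Y,\phi^+)-F(Y,\phi^+)\le n(\Lambda+\zeta+D_j),\\
U^-(\widetilde Y)-U^-(Y)&\ge F(\widetilde Y,\phi^-)-F(Y,\phi^-)\ge n(\Lambda-\zeta-D_j).
\end{aligned}
$$

Sum over the blocks. Each potential differs from $F(\cdot,0)$ by $O(N)=o(m)$, and an incomplete last block contributes $O(n)$ in $L^1$. Letting $n\to\infty$ and then $\zeta\to0$ after the long-time limit, we obtain

$$
\frac{F(Y_m,0)-F(Y_0,0)}m\longrightarrow\Lambda(\kappa)\quad\text{in }L^1. \tag{12}
$$

Let the columns of $O$ be the top $K$ eigenvectors of $P_m^TP_m$. Then

$$
\det(O^TY_0)^2\prod_{k\le K}s_k\le\det(Y_m^TY_m)\le\det(Y_0^TY_0)\prod_{k\le K}s_k .
$$

The matrix $O^TY_0$ is square and standard Gaussian. The expected logarithm of the ratio of the two outer terms is thus

$$
\sum_{k=1}^K\big(\mathbb E\log\chi^2_{N-K+k}-\mathbb E\log\chi^2_k\big)\le K\log N-\log K!+O(K)=O(N).
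$$

So (12) proves the first assertion.

The partial sums of $\log s_k$ are concave in $K$, and hence $\Lambda$ is concave. Finally, $\log s_K$ lies between the averages of $\log s_k$ over the next and the preceding $\lfloor\delta N\rfloor$ indices. Divided by $t$, these averages converge to the right and left difference quotients of $\Lambda$ at $\kappa$. Let $\delta\to0$. ∎

When the pairs $(x(m),g(m))$ are i.i.d., the limits $\lim_{t\to\infty}t^{-1}\log s_k$ exist almost surely at each fixed $N$ [21]. These are the Lyapunov exponents of the squared singular values. Since $t$ may grow arbitrarily fast in Theorem 1, the $K$th of them converges to $-\gamma(\kappa)$ whenever $\gamma(\kappa)$ exists.

## IV. RESULTS

### A. Isotropic inputs

In the setting of Ref. [3], the learning curve can be found at every finite size. We compare it with rules in which students interact. Call a rule *affine* if each new weight vector satisfies

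$$
J^k(m+1)\in\operatorname{aff}\{J^1(m),\dots,J^K(m)\}+\mathbb R\,x(m),
$$

and the output is an affine combination of the students. The coefficients may depend on the current example, on the whole past, and even on $B$. This class includes adaptive learning rates, mutual learning, and momentum with the auxiliary iterates counted as students.

**Theorem 2.** *Let $x$ be uniform on the unit sphere, $\eta=1$ and $1\le K<N$. Under rule (2),*

$$
\mathbb E\,\epsilon_K(m)=\frac12\Big(1+\frac1K\Big)\Big(1-\frac{K-1}N\Big)\Big(1-\frac1{N-K+1}\Big)^m. \tag{13}
$$

*No affine rule with the same initial vectors has a smaller mean error at any time $m$.*

*Proof.* Let $\mathcal A_m$ be the affine hull of the students and $V_m$ its direction space. Let $Q$ project onto $V_m^\perp$, and let $e\in V_m^\perp$ be the vector from the nearest point of $\mathcal A_m$ to $B$. With $x=x(m)$,

$$
\operatorname{dist}^2(B,\mathcal A_m+\mathbb Rx)=|e|^2-\frac{(e\cdot x)^2}{|Qx|^2}.
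$$

The vector $Qx/|Qx|$ is uniform on the unit sphere of $V_m^\perp$. The conditional mean of this squared distance is therefore $|e|^2[1-1/(N-\dim V_m)]$.

Every affine rule has $\mathcal A_{m+1}\subset\mathcal A_m+\mathbb Rx$ and $\dim V_m\le K-1$. Also $\mathbb E|e|^2=(1+1/K)(N-K+1)$ at time zero. Hence (13) is a lower bound for every such rule.

Rule (2) projects $\mathcal A_m$ orthogonally onto the hyperplane $\mathcal H=\{J:J\cdot x=B\cdot x\}$. Thus $\mathcal A_{m+1}=(\mathcal A_m+\mathbb Rx)\cap\mathcal H$. The point of $\mathcal A_m+\mathbb Rx$ nearest to $B$ has residual orthogonal to $x$, so it belongs to $\mathcal H$. Almost surely $x\notin V_m$, so the dimension stays $K-1$. Equality therefore holds at every step. ∎

For fixed $K$, Eq. (13) tends to the result of Hara and Okada. For $K/N\to\kappa$ and fixed $t$, it tends to

$$
\frac{1-\kappa}2\,\exp\Big(-\frac t{1-\kappa}\Big).
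$$

Constant weights give only the exponent $1$, so the optimal weights must change with time once $\kappa>0$. Within the affine class, Theorem 2 answers the linear version of Urbanczik's question. Students that never communicate make optimal use of the state space, provided their outputs are weighted optimally.

### B. Anisotropic inputs

For a constant gain, the maximization over profiles reduces to a problem in two scalars. For $c\in[-1,1]$ and $\mu\in\mathbb R$, put

$$
f(c,\mu)=\Big(1-\frac{\eta\langle\sigma\rangle}2\Big)c+\frac\mu2+\frac12\Big\langle\sqrt{\mu^2-2c\mu\eta\sigma+\eta^2\sigma^2}\Big\rangle .
$$

**Theorem 3.** *For $g\equiv\eta>0$ and $0<\kappa<1$, we have $\Lambda=2\log r$, where*

$$
r(\kappa)=\min_{\mu\in\mathbb R}\ \max_{|c|\le1}\ \big[f(c,\mu)-\kappa\mu\big]. \tag{14}
$$

*If the minimizer $\mu$ is unique, then $\gamma(\kappa)=2\mu/r(\kappa)$. It is unique for every $\kappa$ when $\sigma(y)$ is continuous.*

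*In particular, write $D=|\eta\sigma-\mu e^{i\beta}|$, and suppose that $\mu\in\mathbb R$ and $0<\beta<\pi$ solve*

$$
\Big\langle\frac{\mu\eta\sigma}D\Big\rangle=2-\eta\langle\sigma\rangle,\qquad \Big\langle\frac{\mu-\eta\sigma\cos\beta}D\Big\rangle=2\kappa-1. \tag{15}
$$

*Then*

$$
\gamma(\kappa)=\frac{4\mu}{\langle\eta^2\sigma^2/D\rangle}.
$$

*Proof.* For $a\ge0$,

$$
|1-\eta(\theta+ia)|=\max_{|c|\le1}\big[c(1-\eta\theta)+\eta a\sqrt{1-c^2}\big].
$$

For fixed $c$, this expression is concave in the profile $p$. Its maximum over $\mathcal P_\kappa$ is a finite concave function of $\kappa$. The constraint $\langle p\rangle=\kappa$ can therefore be removed by a Lagrange multiplier $\mu$. We then maximize pointwise, using

$$
\max_{0\le p\le1}\big[A_1p+A_2\sqrt{p(1-p)}\big]=\tfrac12\Big(A_1+\sqrt{A_1^2+A_2^2}\Big),
$$

with $A_1=\mu-c\eta\sigma$ and $A_2=\eta\sigma\sqrt{1-c^2}$. This yields $e^{\Lambda/2}=\max_c\min_\mu[f-\kappa\mu]$.

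The function $f$ is concave in $c$ and convex in $\mu$. Also $f-\kappa\mu\to\infty$ as $|\mu|\to\infty$, uniformly in $c$. The minimax theorem [22] gives (14) and a saddle point. The supergradients of the concave function $r$ at $\kappa$ are the negatives of the minimizers. This proves the formula $\gamma=2\mu/r$.

Suppose the minimizers fill an interval, and let $c_*$ come from a saddle point. Then $f(c_*,\mu)-\kappa\mu$ is constant on that interval. For $|c_*|<1$ it is strictly convex in $\mu$, so $c_*=\pm1$. But the slope of $f(\pm1,\cdot)$ is the measure of $\{y:\pm\eta\sigma(y)<\mu\}$. This can equal $\kappa\in(0,1)$ on an interval only if $\sigma$ has a jump.

Finally, Eqs. (15) state that $\partial_cf=0$ and $\partial_\mu f=\kappa$ at $c=\cos\beta$. This point is then a saddle point, and $\mu$ is unique because $|c|<1$. Substituting (15) into $f-\kappa\mu$ gives $r=\frac12\langle\eta^2\sigma^2/D\rangle$. ∎

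For $\sigma\equiv1$ we get $\gamma=(2\eta-\eta^2)/[1-(2\eta-\eta^2)\kappa]$, in agreement with Theorem 2. At the endpoint $\beta=0$ with $\mu<\eta\sigma(0+)$, Eqs. (15) become $\kappa=0$ and $\langle\eta^2\sigma^2/(2\eta\sigma-\gamma)\rangle=1$. This has the form of the single-student rate equation of Ref. [11].

We can now state the result for ensembles. Write $\gamma(0+)$ for minus the right derivative of $\Lambda$ at zero.

**Theorem 4.** *Assume the model of Sec. II A, including (A1) and (A2), and rule (2). Take the long-time limit.*

*(a) If $K/N\to\kappa\in(0,1)$ and $\gamma(\kappa)$ exists, then*

$$
t^{-1}\log\epsilon_K(m)\longrightarrow-\gamma(\kappa)\quad\text{in probability}.
$$

*For Gaussian inputs, the same holds for weights fitted by least squares on $2K$ fresh examples, with the students frozen.*

*(b) Suppose that $K=o(N)$ and the weights are optimal. Alternatively, suppose that $K/N\to\kappa<1$ and the weights are functions of the inner products among $B,J^1(0),\dots,J^K(0)$. In either case the error is at least $\exp[-(\gamma(0+)+o(1))t]$ with probability tending to one. Moreover, $\gamma(0+)\le2\eta\sigma(0+)$.*

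*(c) If $\eta\langle\sigma\rangle<2$, then wherever $\gamma(\kappa)$ exists,*

$$
\gamma(\kappa)\ge\eta\,(2-\eta\langle\sigma\rangle)\,\frac{\tau(\kappa)}\kappa>0.
$$

*Proof.* (a) Apply Lemma 1 with $j=\lfloor\delta N\rfloor$. Choose a small $\delta$ such that $\Lambda$ is differentiable at $\kappa-\delta$ and $\kappa+2\delta$. The eigenvalue $\sigma_{j+1}$ stays bounded away from zero, and $X/N\to\delta$ in probability. By Theorem 1 and Markov's inequality, with probability tending to one,

$$
-\gamma(\kappa+2\delta)-o(1)\le t^{-1}\log\epsilon_K\le-\gamma(\kappa-\delta)+o(1).
$$

Let $\delta\to0$. By concavity, both bounds converge to $-\gamma(\kappa)$.

Fitting the weights on fresh examples is the usual stacking procedure [23]. Given the teacher and students, it is a linear regression on the $d=K-1$ Gaussian variables $u_k-u_K$. Their covariance is nonsingular almost surely, by the rank assertion of Lemma 2. The optimal residual is Gaussian with variance $2\epsilon_K$ and is independent of these variables. With $n=2K$ examples, the inverse Wishart mean gives

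$$
\mathbb E\big[\epsilon(\widehat C,m)\mid B,J^1(m),\dots,J^K(m)\big]=\epsilon_K\Big(1+\frac d{n-d-1}\Big)\le2\epsilon_K.
$$

Since $\epsilon(\widehat C,m)\ge\epsilon_K$, the two errors have the same exponent in probability.

(b) The lower bound in (a) also holds for $\kappa=0$, which proves the first case. In the second case, the initial ensemble error $e=B-\sum_kC_kJ^k(0)$ is rotation invariant and independent of $P_m$. Its squared length is at least $\operatorname{dist}^2(b,V)$, which exceeds $(1-\kappa)N/2$ with probability tending to one. Up to a factor bounded below, the error is thus distributed as that of one student. The first case with $K=1$ applies.

Next, $|\omega[p]|\le S\sqrt\kappa$ on $\mathcal P_\kappa$, so $\Lambda(0+)=0$. Taking $p$ to be the indicator of $(0,\kappa)$ gives $\Lambda(\kappa)\ge2\log|1-\eta\tau(\kappa)|$. Dividing by $\kappa$ and letting $\kappa\to0$ proves $\gamma(0+)\le2\eta\sigma(0+)$.

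(c) Write $\omega[p]=\theta+ia$. Cauchy–Schwarz gives $a^2\le\theta(\langle\sigma\rangle-\theta)$, and we have $\theta\ge\tau(\kappa)$. Hence

$$
|1-\eta\omega[p]|^2\le1-\eta(2-\eta\langle\sigma\rangle)\tau(\kappa).
$$

Concavity and $\Lambda(0+)=0$ give $\gamma(\kappa)\ge-\Lambda(\kappa)/\kappa$, and the claim follows. ∎

Suppose the spectrum extends to zero and $\eta\langle\sigma\rangle<2$. Then a single student, a uniform average, and all weights fixed by the initial overlaps have error at least $e^{-o(t)}$. Optimal parallel boosting converges exponentially for every $\kappa>0$. At a point where $\gamma(\kappa)$ does not exist, this follows by discarding some students.

The exponent can also jump as the ensemble grows. Suppose $\sigma$ jumps at $y=\kappa_0$, and let $\mu$ lie strictly inside the corresponding gap of $\eta\sigma$. If

$$
\Big\langle\frac{\mu\eta\sigma}{|\eta\sigma-\mu|}\Big\rangle<2-\eta\langle\sigma\rangle, \tag{16}
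$$

then $\partial_cf(1,\mu)>0$ and $\partial_\mu f(1,\mu)=\kappa_0$. Thus $(1,\mu)$ is a saddle point at $\kappa_0$, and $r(\kappa_0)=1-\eta\tau(\kappa_0)$. Every such $\mu$ satisfies $\gamma(\kappa_0-)\le2\mu/r(\kappa_0)\le\gamma(\kappa_0+)$.

For example, take $\eta=1$, with one tenth of the eigenvalues equal to $0.01$ and the rest equal to $1.11$. Condition (16) holds at $\mu=0.0101$ and at $\mu=0.55$, and $r(0.1)=0.999$. The exponent is therefore below $0.021$ for $\kappa<0.1$ and above $1.1$ for $\kappa>0.1$.

## V. CONCLUSION

We have determined the bulk Lyapunov spectrum of on-line learning with a linear perceptron, for a general input covariance under the conditions of Sec. II. Its value at the quantile $\kappa$, wherever it is continuous, is the learning exponent of an optimally weighted ensemble of $\kappa N$ students. For isotropic inputs, the constant weights and the factor of two found by Hara and Okada are the fixed-$K$ limit of the exact formula (13). With extensively many students, the weights evolve and the gain grows exponentially in time. For spherical inputs, independent students with optimal weights are also optimal among all affine rules.

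The ensemble results require a noiseless teacher and weights of either sign. For anisotropic inputs we have found the exponent, but neither the prefactor nor the best interacting rule. Theorem 1 also applies to the linearized gradient dynamics of a nonlinear perceptron whenever its gain satisfies (A3). We have not verified that condition for a particular nonlinear model.
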